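# A Logarithmic Threshold for the Maximum Likelihood Estimator under Occasionally Observed States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Occasional complete observations can identify a Markov model whose regularly observed variables do not. Gilch, Reich and Wilms (2024) study maximum likelihood estimation when the gaps between complete observations are bounded. We determine how rare these observations may be. We assume deterministic observation dates, a stationary mixing chain, and a $p$-dimensional parameter cube on which every moment of the complete-data scores is bounded. For the class of models that converge, uniformly in the parameter, to an identifying stationary law, $S_T$ complete observations in $T$ periods guarantee consistency if and only if $S_T/\log T\to\infty$. If the parameter is instead identified, under classical conditions, by segments of bounded length between complete observations, the same threshold applies to the number $\bar S_T$ of such segments. When $\bar S_T\to\infty$, their total Kullback–Leibler divergence at the estimator is at most $(p/2+\varepsilon)\log(T/\bar S_T)+O_P(1)$. The constant $p/2$ cannot be lowered: when the complete observations form an initial block, it is approached by models whose complete-data loglikelihood is exactly quadratic. Discarding all other data reduces the divergence to $O_P(1)$.

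**Keywords:** maximum likelihood estimation, occasional state observations, consistency, convergence rates, lower bounds

## 1 Introduction

Some state variables of dynamic economic models are recorded only rarely, for instance in a census, a validation sample, or a series that was later discontinued. These few records may be the only source of identification for part of the parameter. The likelihood combines them with a much longer series of incomplete observations. This raises two questions. How many complete observations does the maximum likelihood estimator need? And can the incomplete observations make it worse?

Gilch, Reich and Wilms (2024) derive large sample properties of this estimator, which Gilch et al. (2025) compute by recursive integration. Their Assumption A1 bounds the time between complete observations by a constant $\bar T$. The loglikelihood then splits into contributions of bounded length, and a positive fraction of all periods is completely observed. At the other extreme, Leroux (1992), Douc et al. (2011) and Huang et al. (2026) treat states that are never observed. In that setting, parameters that induce the same law of the observed variables cannot be separated. Neither approach covers identification that rests on a vanishing fraction of the sample.

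One might expect any diverging number of complete observations to suffice, since these observations alone yield a consistent estimator. We show that this is false and find the correct condition. Our results concern deterministic observation patterns and stationary mixing chains whose complete-data scores have bounded moments. The state space may be unbounded, and we assume neither a mixing rate nor filter stability.

First, for the class of models identified by their stationary law in the sense of Assumption B3 below, consistency is guaranteed exactly when the number of complete observations grows faster than $\log T$. Thus $\bar T$ may grow like $o(T/\log T)$, and no faster. Necessity holds for every placement of the complete observations.

Second, if $\bar S_T\to\infty$ short segments identify the parameter under classical conditions, the squared estimation error is $O_P(\log(eT/\bar S_T)/\bar S_T)$. We find the exact leading constant in the worst case over models and patterns. Since the short segments alone give $O_P(1/\bar S_T)$, correctly specified additional data can slow the rate of convergence. Our examples are built for this purpose. They limit what a general theorem can assert, and we do not claim that they are typical.

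Several earlier ideas enter. The upper bounds use the moment method of Ibragimov and Has'minskii (1981) and the principle that regularity survives a loss of information (Le Cam and Yang, 1988). The quantity we bound is a local version of the integral of Shtarkov (1987), whose logarithm grows like $(p/2)\log T$ in regular models (Rissanen, 1996). Inconsistent maximum likelihood estimators are classical (Bahadur, 1958), as are diverging likelihood ratios under loss of identification (Hartigan, 1985). Closest to the mechanism of our examples, Fukumizu (2003) obtains a logarithmic lower bound on the loglikelihood ratio of overparameterized neural networks. Our examples are identified, have a compact parameter space, and match a general upper bound.

There are also analogues in regression. Wu (1981) and Pázman and Pronzato (2006) study least squares under designs in which information accumulates unevenly. Lai and Wei (1982) show that linear least squares is consistent if the smallest eigenvalue of the design matrix dominates the logarithm of the largest. Their logarithm is caused by feedback from past errors to the design. Our observation dates are fixed in advance.

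Section 2 sets out the model and the assumptions. Section 3 gives the upper bounds, and Section 4 the examples that match them. All proofs are in the appendix.

## 2 Markov models with rarely observed states

### 2.1 The likelihood and the observation pattern

Let $\{W_t\}_{t\ge0}$ be a Markov chain on $\mathcal S\subseteq\mathbb R^d$ with initial density $P(w_0|\theta)$ and transition density $P(w_t|w_{t-1};\theta)$. Densities are taken with respect to a product of $\sigma$-finite measures on the coordinates, and $\nu$ denotes any such product. The parameter space $\Theta\subset\mathbb R^p$ is a compact cube with the true value $\theta_0$ in its interior. We write $\mathbb P_\theta,\mathbb E_\theta$ for probabilities and expectations and omit the subscript at $\theta_0$.

At date $t\in\{0,\dots,T\}$, the coordinates in $\tau_t\subseteq\{1,\dots,d\}$ are observed. These sets are deterministic and may depend on $T$. The likelihood is

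$$L^T(\theta)=\int f_\theta\,d\nu(\tilde w),\qquad f_\theta\equiv P(w_0|\theta)\prod_{t=1}^TP(w_t|w_{t-1};\theta),$$

where $\tilde w$ collects the unobserved coordinates. We call a statistic $\hat\theta_T\in\Theta$ a *maximum likelihood estimator* if

$$\log L^T(\hat\theta_T)\ge\sup_{\theta\in\Theta}\log L^T(\theta)-O_P(1).\tag{1}$$

This includes the exact maximizer. It also includes the maximizer of an approximated loglikelihood whose error is $O_P(1)$ uniformly on $\Theta$. Both our upper and our lower bounds hold for every such estimator.

Let $\bar t_0<\dots<\bar t_{S_T}$ be the dates at which all coordinates are observed. The $l$-th *segment* consists of the data at dates $\bar t_{l-1}<t\le\bar t_l$. Fix an integer $m\ge1$, call a segment *short* if its length is at most $m$, and let $\bar S_T$ be the number of short segments. Under Assumption A1 of Gilch, Reich and Wilms (2024), all segments are short for a suitable $m$, and $\bar S_T$ is of order $T$.

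### 2.2 Assumptions on the model

The first assumption is Assumption A2 of Gilch, Reich and Wilms (2024). The second is a moment condition that we add. It involves only the complete-data model.

**Assumption B1.** *(Stationarity and mixing)* Under $\theta_0$ the chain is stationary. For every $k$ and all bounded measurable $g,h$, the covariance of $g(W_0,\dots,W_k)$ and $h(W_n,\dots,W_{n+k})$ tends to zero as $n\to\infty$.

**Assumption B2.** *(Complete-data scores)* At fixed states, the initial and transition densities are either zero for all $\theta$, or positive and continuously differentiable in $\theta$. The scores $s_0(\theta)=\nabla_\theta\log P(W_0|\theta)$ and $s_t(\theta)=\nabla_\theta\log P(W_t|W_{t-1};\theta)$ satisfy $\mathbb E_\theta[s_t(\theta)|W_{t-1}]=0$ for $t\geq 1$, and

$$\sup_{\theta\in\Theta}\sup_{t\ge0}\mathbb E_\theta|s_t(\theta)|^q<\infty\quad\text{for every }q\ge1.$$

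We consider two alternative forms of identification. Under the first, even isolated complete observations are informative. Let $P^n_\theta(w,\cdot)$ be the $n$-step transition law, and let $\|\cdot\|_{TV}$ be the supremum norm over events.

**Assumption B3.** *(Identification by the stationary law)* There are probability measures $\pi_\theta$ with $\sup_\theta\|P_\theta^n(w,\cdot)-\pi_\theta\|_{TV}\to0$ for each $w\in\mathcal S$, and $\pi_\theta\ne\pi_{\theta_0}$ for $\theta\ne\theta_0$.

The second form also covers parameters that affect only the dynamics. A short segment has one of finitely many *patterns* $\kappa$, given by its length and its observed coordinates. Let $\ell_\kappa(\theta)$ be the log density of its data, conditional on the preceding complete observation.

**Assumption B4.** *(Identification by short segments)* For each pattern $\kappa$ that occurs among the short segments:

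(i) $\ell_\kappa\in\mathcal C^2(\Theta)$ almost surely, and $\mathbb E\sup_\theta|\nabla_{\theta\theta}\ell_\kappa(\theta)|<\infty$;

(ii) $\nabla_\theta\ell_\kappa(\theta_0)$ is square integrable and has mean zero given the preceding complete observation;

(iii) $K_\kappa(\theta)\equiv\mathbb E[\ell_\kappa(\theta_0)-\ell_\kappa(\theta)]>0$ for $\theta\ne\theta_0$, and $-\mathbb E\nabla_{\theta\theta}\ell_\kappa(\theta_0)$ is positive definite.

These are the usual conditions for maximum likelihood (Newey and McFadden, 1994), imposed on the short segments only. Let $\Lambda_T(\theta)$ be the sum of $\ell_\kappa(\theta)-\ell_\kappa(\theta_0)$ over all short segments. We measure the estimation error by their total Kullback–Leibler divergence,

$$K_T(\theta)\equiv-\mathbb E\Lambda_T(\theta).$$

By Lemma 3 in the appendix, $K_T(\theta)$ lies between two positive multiples of $\bar S_T|\theta-\theta_0|^2$.

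## 3 Large sample properties without bounded gaps

When $S_T=o(T)$, the complete observations may leave no trace in the limit of $T^{-1}\log L^T$, so this limit need not have a unique maximizer. We therefore use a different argument. The complete-data model shows that a cube of side $T^{-1/2}$ behaves like a single parameter value, whatever is hidden. The complete observations reject each false cube with exponentially small error probability. There are of order $T^{p/2}$ cubes to reject.

**Theorem 1.** *Suppose Assumptions B1 and B2 hold. Then $\hat\theta_T$ is consistent if either*

*(a) Assumption B3 holds and $S_T/\log T\to\infty$, or*

*(b) Assumption B4 holds and $\bar S_T/\log T\to\infty$.*

*Proof.* See Appendix A.2. □

Counting the cubes more carefully gives a rate with an explicit constant.

**Theorem 2.** *Suppose Assumptions B1, B2 and B4 hold and $\bar S_T\to\infty$. Then, for every $\varepsilon>0$,*

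$$K_T(\hat\theta_T)\le\Big(\frac p2+\varepsilon\Big)\log\frac{T}{\bar S_T}+O_P(1).\tag{2}$$

*In particular, $|\hat\theta_T-\theta_0|^2=O_P\big(\log(eT/\bar S_T)/\bar S_T\big)$. Any maximizer $\check\theta_T$ of $\Lambda_T$ satisfies $K_T(\check\theta_T)=O_P(1)$.*

*Proof.* See Appendix A.2. □

If the short segments have positive density, the estimator is therefore $\sqrt T$-consistent, however long the remaining gaps are.

## 4 Lower bounds for the maximum likelihood estimator

In this section $W_t=(Y_t,X_t)$. The component $Y_t$ is always observed, and $X_t$ is observed only at the dates $\bar t_l$.

### 4.1 Necessity of the threshold for every observation pattern

**Theorem 3.** *Fix $m\ge1$, $k\ge2$ and $C_0>0$. There are two models on $\mathcal S=[0,1]^2$ with $\Theta=[1,2]$, whose transition densities take values in $[1/4,4]$ and are $k$ times continuously differentiable jointly in the states and the parameter, with the following properties. For every $\theta_0\in(1,3/2)$ and every choice of observation dates:*

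*(a) the first model satisfies B1–B3, and $\mathbb P(\hat\theta_T>3/2)\to1$ along any sequence $T\to\infty$ with $S_T\le C_0\log T$;*

*(b) the second model satisfies B1, B2 and B4, and $\mathbb P(\hat\theta_T>3/2)\to1$ along any sequence $T\to\infty$ with $\bar S_T\le C_0\log T$.*

*Proof.* See Appendix A.2. □

Theorems 1 and 3 together characterize the observation dates that guarantee consistency.

**Corollary 1.** *Fix the dates of complete observation for each $T$. The maximum likelihood estimator is consistent in all models satisfying B1–B3 if and only if $S_T/\log T\to\infty$. It is consistent in all models satisfying B1, B2 and B4 if and only if $\bar S_T/\log T\to\infty$.*

For one complete observation every $\bar T$ periods, the first condition reads $\bar T=o(T/\log T)$.

### 4.2 Sharpness of the rate in a Gaussian replacement model

The models of Theorem 3 have only finitely many derivatives. We now show that additional smoothness of the transition density in $\theta$ does not help. The construction borrows its renewal structure from replacement models such as Rust (1987).

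Let $\Theta=[-1,1]^p$ and $\theta_0=0$. For an integer $k\ge1$, put

$$\mu(\theta)=(\theta,\theta_1,\dots,\theta_1)\in\mathbb R^{p+k},\qquad\|\theta\|\equiv|\mu(\theta)|.$$

One machine is in service at a time. Each new machine independently has type $j$ with probability $q_j$ and then serves for $H_j$ periods. We require $H_0=1$, $q_0>0$ and $\sum_jq_jH_j<\infty$. The machine's wear $X_t\in\mathbb R^{p+k}$ starts from zero and receives an independent $N(\mu(\theta),I)$ increment in each period of service.

The observed component $Y_t$ consists of the type, the age and a report $U_t\in[0,1]$. Each type $j\ne0$ has finitely many disjoint bounded *cells* $C_{j,1},\dots,C_{j,M_j}\subset\mathbb R^p$. Suppose a machine of type $j$ is in its last period and the first $p$ coordinates of $X_t/H_j$ lie in $C_{j,l}$. Then the report has density

$$1+\operatorname{sign}(X_{t,p+1}\cdots X_{t,p+k})\,\psi_l(u),\tag{3}$$

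where $\psi_l(u)=\pm1$ encodes the $l$-th binary digit of $u$. In all other cases the report is uniform. For every $\theta$, the initial law is the stationary law at $\theta_0$, which amounts to conditioning on $W_0$. We call this a *Gaussian replacement model*.

We observe $X_t$ exactly at the dates $0,\dots,S_T$, so that $\bar S_T=S_T$. The parameter enters only through the Gaussian increments. The complete-data loglikelihood is therefore quadratic, B2 and B4 hold, and

$$K_T(\theta)=S_T\|\theta\|^2/2.$$

Type and age form an aperiodic positive recurrent chain whose law does not depend on $\theta$. After the first replacement, wear and report have their stationary conditional law given type and age. The wear of type 0 identifies $\theta$. Hence B1 and B3 hold as well.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and integers $1\le S_T\le T$. Consider the event*

$$K_T(\hat\theta_T)\ge(1-\varepsilon)\min\Big\{\frac p2\log\frac T{S_T},\ \frac{S_T}8\Big\}.\tag{4}$$

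*(a) Let $p\ge2$ and suppose $S_T/T\to0$ along an infinite set of sample sizes. Then there is a Gaussian replacement model in which the probability of (4) tends to one along an infinite subset of that set.*

*(b) Let $p\ge1$ and $S_T=\lfloor T^\sigma\rfloor$ with $0<\sigma<1$. Then there is a Gaussian replacement model in which the probability of (4) tends to one as $T\to\infty$ through all integers.*

*Proof.* See Appendix A.2. □

The model depends on $\varepsilon$ and on the sequence $(S_T)$, but it does not change with $T$. Using $\pi_\theta$ as the initial law changes the loglikelihood by a uniformly $O_P(1)$ term. By (1), the theorem therefore also covers the unconditional stationary likelihood.

Theorem 4 has three consequences. The constant $p/2$ in (2) is optimal in every dimension. For $p\ge2$, every diverging sequence $S_T$ with $\liminf S_T/T=0$ admits a model in which $\hat\theta_T$ is not $\sqrt{S_T}$-consistent. And for $p\ge2$ and $S_T=O(\log T)$, the estimator can be inconsistent despite a quadratic complete-data loglikelihood.

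For comparison, $2K_T(\check\theta_T)$ converges in these models to a $\chi^2_p$ variable, with mean $p$, whenever $S_T\to\infty$. In part (b), using the whole sample thus inflates the squared error by essentially the factor $\log(T/S_T)$.

The idea is to divide a false region of side about $S_T^{-1/2}$ into about $M=(T/S_T)^{p/2}$ cells. Each cell predicts one digit in the final report of each very long-lived machine. Under $\theta_0$ these digits are fair coin tosses. If the sample contains slightly fewer than $\log_2M$ such machines, some cell predicts all of its digits by chance and gains nearly $\log M$ in loglikelihood. The product of signs in (3) keeps the many short-lived machines from exposing that cell as false.

## A Appendix

### A.1 Auxiliary results

Positive constants $c,C$ may change from line to line and never depend on $T$. We use three standard inequalities.

- *Burkholder:* martingale differences satisfy $\|\sum_t d_t\|_{L^q}\le C_q(\sum_t\|d_t\|_{L^q}^2)^{1/2}$ for $q\ge2$.
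- *Azuma:* if in addition $|d_t|\le1$, then $\mathbb P(\sum_{t=1}^nd_t\le-x)\le e^{-x^2/(2n)}$ for $x>0$.
- *Bernstein:* a binomial variable with mean $a$ exceeds $a+x$ with probability at most $e^{-x^2/(2a+2x/3)}$ for $x>0$.

Divide $\Theta$ into a family $\mathcal Q_T$ of congruent closed cubes with side between $cT^{-1/2}$ and $T^{-1/2}$.

**Lemma 1.** *Suppose B2 holds and let $\varepsilon\in(0,1)$. There is a constant $C$ such that, for every observation pattern, every $Q\in\mathcal Q_T$ and every event $A$ determined by the data,*

$$\int_A\sup_{\theta\in Q}L^T(\theta)\,d\nu\le C\sup_{\theta\in Q}\mathbb P_\theta(A)^{1-\varepsilon}.$$

*Consequently, for measurable $B\subseteq\Theta$ and $M>0$,*

$$\mathbb P\big(A,\ \hat\theta_T\in B,\ L^T(\hat\theta_T)\ge e^{-M}L^T(\theta_0)\big)\le Ce^M\sum_{Q\cap B\ne\emptyset}\ \sup_{\theta\in Q}\mathbb P_\theta(A)^{1-\varepsilon}.\tag{5}$$

*Proof.* Put $q=p+1$, $F=(L^T)^{1/q}$ and $a=\sup_Q\mathbb P_\theta(A)$. The number $F(\theta)$ is the $L^q$ norm of $f_\theta^{1/q}$ in the unobserved coordinates. For $\theta,\theta'\in Q$, the reverse triangle inequality and integration along the line from $\theta$ to $\theta'$ give

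$$\int_A|F(\theta)-F(\theta')|^qd\nu\le|\theta-\theta'|^q\sup_{\vartheta\in Q}\mathbb E_\vartheta\Big[1_A\Big|\sum_{t=0}^Ts_t(\vartheta)\Big|^q\Big]\le C\big(\sqrt T|\theta-\theta'|\big)^qa^{1-\varepsilon}.$$

The last step uses Hölder's inequality and then Burkholder's inequality with exponent $q/\varepsilon$.

The $n$-th dyadic grid of $Q$ has $(2^n+1)^p$ points, each within $\sqrt p\,2^{-n}T^{-1/2}$ of the preceding grid. By Fatou's lemma, $L^T$ is lower semicontinuous, so its supremum over $Q$ equals its supremum over all grid points. Summing the increments from one grid to the next yields

$$\Big(\int_A\sup_QF^q\,d\nu\Big)^{1/q}\le(2^pa)^{1/q}+Ca^{(1-\varepsilon)/q}\sum_{n\ge1}(2^n+1)^{p/q}2^{-n}.$$

The series converges because $q>p$, which proves the first claim. For (5), write the probability as an integral of $L^T(\theta_0)$. On the event in question, this integrand is at most $e^M\sum_{Q\cap B\ne\emptyset}\sup_QL^T$. □

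The next lemma is a uniform version of the theorem of Blum and Hanson (1960).

**Lemma 2.** *Suppose B1 holds. Let $g_t(\theta)=g(W_t,\dots,W_{t+m};\theta)$ be continuous in $\theta$ with $\mathbb E\sup_\theta|g_0(\theta)|<\infty$. Then, uniformly over sets $\mathcal U$ of $n$ dates,*

$$\mathbb E\sup_\theta\Big|\sum_{t\in\mathcal U}\big(g_t(\theta)-\mathbb Eg_0(\theta)\big)\Big|=o(n).$$

*Proof.* Suppose first that $g$ is bounded and free of $\theta$. For every $h$, the variance of the sum is at most $C(2h+1)n+n^2\sup_{s>h}|\operatorname{Cov}(g_0,g_s)|$, so it is $o(n^2)$. Truncation extends the claim to integrable $g$ free of $\theta$. In general, dominated convergence lets us cover $\Theta$ by finitely many balls on which the oscillation of $g_0$ has arbitrarily small expectation. Apply the preceding case to these oscillations and to the values at the centers. □

**Lemma 3.** *Suppose B1 and B4 hold and $\bar S_T\to\infty$. Then*

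$$K_T(\theta)\ge c\bar S_T|\theta-\theta_0|^2,\qquad|\nabla_\theta K_T(\theta)|\le C\bar S_T|\theta-\theta_0|.\tag{6}$$

*For all $\varepsilon,\alpha>0$ there is an $M$ such that, for large $T$, with probability at least $1-\alpha$,*

$$\Lambda_T(\theta)\le M-(1-\varepsilon)K_T(\theta)\quad\text{for all }\theta\in\Theta.\tag{7}$$

*Proof.* Each of the finitely many functions $K_\kappa$ is twice continuously differentiable and positive away from $\theta_0$. At $\theta_0$ it has value and gradient zero and a positive definite Hessian. Compactness gives (6).

The gradient of $\Lambda_T+K_T$ at $\theta_0$ is a sum of martingale differences with bounded variances, so it is $O_P(\bar S_T^{1/2})$. By Lemma 2, applied to each pattern, the Hessian of $\Lambda_T+K_T$ is $o_P(\bar S_T)$ uniformly on $\Theta$. Taylor's formula and (6) give $|\Lambda_T+K_T|\le O_P(1)K_T^{1/2}+o_P(1)K_T$ uniformly on $\Theta$. This implies (7). □

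### A.2 Proofs for Sections 3 and 4

#### A.2.1 Proof of Theorem 1

Part (b) follows from Theorem 2, which is proved independently below. We prove (a).

**Step 1.** By Scheffé's lemma, $\theta\mapsto P^n_\theta(w,\cdot)$ is continuous in total variation. By B3, so is $\theta\mapsto\pi_\theta$. Stationarity implies that $W_t$ has law $\pi_{\theta_0}$ under $\mathbb P$.

Fix $\delta>0$. By compactness, there are $a>0$ and finitely many measurable sets $B_i\subseteq\mathcal S$ such that

$$\max_i\big(\pi_\theta(B_i)-\pi_{\theta_0}(B_i)\big)\ge4a\quad\text{whenever }|\theta-\theta_0|\ge\delta/2.\tag{8}$$

Choose $n_0$ so large that

$$\mathcal G=\Big\{w:\sup_{n\ge n_0}\sup_\theta\|P_\theta^n(w,\cdot)-\pi_\theta\|_{TV}\le a\Big\}$$

satisfies $\pi_{\theta_0}(\mathcal G)>1-a$.

**Step 2.** Let $n=\lfloor S_T/n_0\rfloor$ and $V_l=W_{\bar t_{ln_0}}$ for $0\le l\le n$. Let $A$ be the event that at most $an$ of $V_0,\dots,V_{n-1}$ lie outside $\mathcal G$ and that $\sum_{l=1}^n1_{B_i}(V_l)\le n(\pi_{\theta_0}(B_i)+a)$ for all $i$. By Lemma 2, $\mathbb P(A)\to1$.

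For $|\theta-\theta_0|\ge\delta/2$, take a maximizing $i$ in (8). On $A$,

$$\sum_{l=1}^n\big(1_{B_i}(V_l)-\mathbb P_\theta(V_l\in B_i|V_{l-1})\big)\le n(\pi_{\theta_0}(B_i)+a)-n(\pi_\theta(B_i)-2a)\le-an.$$

Azuma's inequality gives $\mathbb P_\theta(A)\le e^{-a^2n/2}$.

**Step 3.** Apply (5) with $\varepsilon=1/2$ and $B=\{|\theta-\theta_0|\ge\delta\}$. For large $T$, every cube meeting $B$ has distance at least $\delta/2$ from $\theta_0$. The right side of (5) is then at most $Ce^MT^{p/2}e^{-a^2n/4}$, which tends to zero for every $M$. Consistency follows from (1). □

#### A.2.2 Proof of Theorem 2

Fix $\varepsilon\in(0,1/4)$ and $\alpha>0$. Let $A$ be the event (7). Choose $M$ so that $A$ and $\{L^T(\hat\theta_T)\ge e^{-M}L^T(\theta_0)\}$ each have probability at least $1-\alpha$ for large $T$.

**Step 1.** The variable $e^{-\Lambda_T(\theta)}$ is a product of density ratios, one for each short segment. Under $\mathbb P_\theta$, each ratio has conditional expectation at most one given the path up to the start of its segment. Thus $\mathbb E_\theta e^{-\Lambda_T(\theta)}\le1$, and Markov's inequality gives

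$$\mathbb P_\theta(A)\le e^{M-(1-\varepsilon)K_T(\theta)}.$$

**Step 2.** By (6), $K_T^{1/2}$ is Lipschitz with constant $C\bar S_T^{1/2}$. Since $\bar S_T\le T$, its oscillation on each $Q\in\mathcal Q_T$ is bounded by a constant. Writing $K_Q=\sup_QK_T$, we obtain $\inf_QK_T\ge(1-\varepsilon)K_Q-C$. With a constant that now depends on $M$,

$$\sup_Q\mathbb P_\theta(A)^{1-\varepsilon}\le Ce^{-(1-3\varepsilon)K_Q}.$$

**Step 3.** Apply (5) to $B=\{K_T\ge x\}$. By (6), for large $T$ and all $x$,

$$\begin{aligned}\mathbb P(K_T(\hat\theta_T)\ge x)&\le2\alpha+Ce^{-(1-4\varepsilon)x}\sum_Qe^{-\varepsilon K_Q}\\&\le2\alpha+Ce^{-(1-4\varepsilon)x}\,T^{p/2}\int_\Theta e^{-\varepsilon c\bar S_T|\theta-\theta_0|^2}d\theta\\&\le2\alpha+Ce^{-(1-4\varepsilon)x}(T/\bar S_T)^{p/2}.\end{aligned}$$

Take $(1-4\varepsilon)x=(p/2)\log(T/\bar S_T)+y$ with $y$ large. Since $\alpha$ and $\varepsilon$ were arbitrary, (2) follows, and (6) gives the rate. The claim for $\check\theta_T$ follows from (7) and $\Lambda_T(\check\theta_T)\ge0$. □

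#### A.2.3 Proof of Theorem 3

**Step 1: The observed component.** Let $\varphi:\mathbb R\to[0,1]$ be smooth, with support in $(-1/2,1/2)$ and $\varphi(0)=1$. For $n\ge2$, let $a_n=n^{-2k-1}$ and let $z_n$ be the midpoint of $(2-\frac1n,2-\frac1{n+1})$. In both models, the $Y_t$ are independent of the $X$-process and i.i.d. with density

$$h_\theta(y)=1+\sum_{n\ge2}a_n\,\varphi\big(n(n+1)(\theta-z_n)\big)\cos(2\pi ny).$$

The summands have disjoint supports and $\mathcal C^k$ norms of order $1/n$. Hence $h$ is of class $\mathcal C^k$. It takes values in $[1/2,3/2]$, and $h_\theta=1$ for $\theta\le3/2$.

**Step 2: The occasionally observed component.** Let $0<\beta\le1/(8m)$. In the first model, the $X_t$ are i.i.d. with density $1+\beta\theta\cos(2\pi x)$. Then B1–B3 hold.

In the second model, put $e_i(x)=\sqrt2\cos(2\pi ix)$. Let $X_0$ be uniform, and let the transition density from $x'$ to $x$ be $1+\beta\theta\sum_{i=1}^me_i(x')e_{i+1}(x)$. The uniform law is stationary. By orthonormality, the $s$-step density equals

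$$1+(\beta\theta)^s\sum_{i=1}^{m+1-s}e_i(x')e_{i+s}(x)$$

for $s\le m$, and it equals one for $s>m$. This gives B1. All densities are $\mathcal C^2$ and bounded away from zero, and $(\beta\theta)^s$ has a positive derivative. This gives B2 and B4.

The likelihood of the observed $X_t$ has at most $S_T+1$ factors different from one in the first model, and at most $\bar S_T$ in the second. Each factor is within $4m\beta\le1/2$ of one. Under the respective hypothesis, their total contribution to $\log L^T(\theta)$ is therefore bounded in absolute value by

$$8m\beta(C_0\log T+1).\tag{9}$$

**Step 3: The gain from the incomplete observations.** Under $\theta_0$ the $Y_t$ are uniform. Put $Z_n=\prod_{t=0}^Th_{z_n}(Y_t)$, and let $N\ge2$ be the least integer with $(T+1)a_N^2\le\log N$. By minimality, $(T+1)a_N^2\sim\log N\sim(\log T)/(4k+2)$. Hence there is a $c_k>0$, depending only on $k$, such that for large $T$

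$$32c_k\log T\le(T+1)a_n^2\le\log N\qquad(N\le n<2N).$$

For these $n$, orthogonality gives $\mathbb EZ_n=1$ and $\mathbb EZ_nZ_{n'}=1$ for $n\ne n'$. Moreover, $\mathbb EZ_n^2=(1+a_n^2/2)^{T+1}\le\sqrt N$. Thus the average of $Z_N,\dots,Z_{2N-1}$ tends to one in probability.

On the other hand, $\sqrt{1+x}\le1+x/2-x^2/16$ for $|x|\le1/2$. Therefore

$$\mathbb E\big[Z_n1\{Z_n\le T^{c_k}\}\big]\le T^{c_k/2}\,\mathbb EZ_n^{1/2}\le T^{c_k/2}e^{-(T+1)a_n^2/32}\le T^{-c_k/2}.$$

The average of the truncated variables tends to zero in probability. It follows that $\max_nZ_n>T^{c_k}$ with probability tending to one.

Choose $\beta$ with $16m\beta C_0<c_k$. By (9), $\sup_\Theta\log L^T-\sup_{\theta\le3/2}\log L^T$ tends to infinity in probability. The conclusion follows from (1). □

#### A.2.4 Proof of Theorem 4

Steps 1–3 are common to both parts. Put $\eta=\varepsilon/10$.

**Step 1: The likelihood.** Call a machine *hidden* if its whole service lies in $(S_T,T]$, and let $n_j$ be the number of hidden machines of type $j$. Integrating (3) over the independent coordinates of wear shows that the final report of such a machine has density $1+\sum_lG_{j,l}(\theta)\psi_l(u)$, where

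$$G_{j,l}(\theta)=\big(2\Phi(H_j^{1/2}\theta_1)-1\big)^k\Pr\big(\theta+H_j^{-1/2}\xi\in C_{j,l}\big).$$

Here $\xi\sim N(0,I_p)$ and $\Phi$ is the standard normal distribution function. With $\mathcal D_j=\bigcup_lC_{j,l}$,

$$\gamma_j(\theta)\equiv\sum_l|G_{j,l}(\theta)|\le\min\{1,H_j^{1/2}|\theta_1|\}^k\Pr\big(\theta+H_j^{-1/2}\xi\in\mathcal D_j\big)<1.\tag{10}$$

In particular, under $\theta_0=0$ the final reports of hidden machines are independent and uniform, conditionally on the path of types and ages.

Let $\Gamma_j(\theta)$ be the sum of $\log(1+\sum_lG_{j,l}(\theta)\psi_l(U))$ over the final reports $U$ of hidden machines of type $j$. Uniformly on $\Theta$,

$$\Delta_T(\theta)\equiv\log\frac{L^T(\theta)}{L^T(0)}=\Lambda_T(\theta)+\sum_j\Gamma_j(\theta)+O_P(1).\tag{11}$$

To justify the remainder, note that an unfinished machine issues only uniform reports. The only other factor is the final report of the machine in service at date $S_T$, if that report falls in $(S_T,T]$. Its conditional density given $W_{S_T}$ is positive and continuous in $\theta$. The supremum of the absolute value of its logarithm is thus finite, and by stationarity the law of this supremum does not depend on $T$.

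Finally, $\Lambda_T(\theta)=S_T^{1/2}\zeta'\mu(\theta)-K_T(\theta)$ for a standard normal vector $\zeta$. Hence, uniformly on $\Theta$,

$$\Lambda_T=-K_T+O_P(1)K_T^{1/2},\qquad\sup_\Theta\Lambda_T=O_P(1).\tag{12}$$

**Step 2: The construction.** Each type $j\neq0$ is designed for a sample size $T_j$. These sizes and the integer $k$ are chosen in Steps 4 and 5. Abbreviate $S_j=S_{T_j}$ and set

$$R_j=T_j/S_j,\qquad\lambda_j=\tfrac p2\log R_j,\qquad H_j=\lceil T_jR_j^{-2\eta}\rceil,$$

$$\delta_j=T_j^{-1/2}R_j^{2\eta},\qquad\rho_j=\delta_j\lfloor R_j^{1/2-3\eta}\rfloor,\qquad M_j=(\rho_j/\delta_j)^p.$$

All $R_j$ will be large, with $R_j\to\infty$. Then

$$\delta_jH_j^{1/2}\ge R_j^\eta,\qquad\rho_j\le S_j^{-1/2}R_j^{-\eta}\le T_j^{-\eta},\qquad0\le(1-6\eta)\lambda_j-\log M_j\to0.\tag{13}$$

Define $r_j\in(0,1/2]$ by

$$S_jr_j^2/2=\min\{(1-8\eta)\lambda_j,\ S_j/8\}.$$

Let $e$ be the $p$-th coordinate vector, scaled so that $\|e\|=1$. Take

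$$\mathcal D_j=r_je+[\rho_j,2\rho_j)^p\subset\Theta,$$

and divide it into $M_j$ cubic cells of side $\delta_j$. On $\mathcal D_j$ we have $r_j\le\|\theta\|\le r_j+C\rho_j$.

Put $N_j=(1-\eta)\log_2M_j$ and $v_j=N_j/T_j$. Then $v_jH_j=O(R_j^{-2\eta}\log R_j)$, and we will arrange that $\sum_{j\ne0}v_jH_j\le1/2$. Set

$$v_0=1-\sum_{j\ne0}v_jH_j,\qquad v=\sum_jv_j\in[1/2,1],\qquad q_j=v_j/v.$$

The mean service time is $1/v$.

**Step 3: A cell that fits by chance.** Let $T,j\to\infty$ with $T/T_j\to1$ and $S_T/S_j\to1$. The first replacement after date $S_T$ occurs within $O_P(1)$ periods, and later types are i.i.d. By the law of large numbers, there are $vT(1+o_P(1))$ hidden machines. For each $\alpha>0$, with probability tending to one, $n_j$ therefore lies between two binomial variables with means asymptotic to $(1\pm\alpha)N_j$. Since $N_j\to\infty$,

$$n_j=N_j(1+o_P(1)).$$

Given the types and ages, the signs $\psi_l(U)$ for $l\le M_j$ and the $n_j$ final reports are independent and fair. The probability that no cell has all its signs equal to $+1$ is

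$$(1-2^{-n_j})^{M_j}\le\exp(-M_j2^{-n_j}),$$

which tends to zero in probability. Let $\theta^*$ be the center of the first such cell $C_{j,l}$.

Since $\theta_1^*\ge\delta_j$, all $G_{j,l'}(\theta^*)$ are nonnegative, and (13) gives $G_{j,l}(\theta^*)\to1$ uniformly in the choice of cell. By (10), each of the $n_j$ likelihood factors is at least $2G_{j,l}(\theta^*)$. Thus

$$\Gamma_j(\theta^*)\ge(1-\eta)(1-6\eta)\lambda_j-o_P(\lambda_j).$$

By (13), also $K_T(\theta^*)\le(1-8\eta)\lambda_j+o(\lambda_j)$. Together with (12), this gives

$$\Lambda_T(\theta^*)+\Gamma_j(\theta^*)\ge b\lambda_j-o_P(\lambda_j),\qquad b\equiv(1-\eta)(1-6\eta)-(1-8\eta)=\eta+6\eta^2.\tag{14}$$

Let $\mathcal B_j=\{\|\theta\|\le(1-\eta)r_j\}$. In both parts we will show that

$$\Delta_T(\theta^*)\ge b\lambda_j-o_P(\lambda_j),\qquad\sup_{\mathcal B_j}\Delta_T\le(1-\eta)^2b\lambda_j+o_P(\lambda_j).\tag{15}$$

By (1), this implies $\mathbb P(\hat\theta_T\in\mathcal B_j)\to0$. Then (4) follows, because $(1-\eta)^2(1-8\eta)>1-\varepsilon$.

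**Step 4: Part (a).** Take $k>1/\eta$. Choose $T_1<T_2<\cdots$ recursively from the given set, so large that $R_j\to\infty$ and

$$v_jH_j\le2^{-j-1},\qquad v_jT_{j-1}\le2^{-j},\qquad T_j^{1-k\eta}\max_{i<j}H_i^{k/2}\le\frac1j,\qquad\sum_{1\le i<j}2^{M_i}\le\frac{\lambda_j}j,$$

where $T_0=1$. Given the earlier choices, each condition holds once $R_j$ is large enough. Let $T=T_j$.

The expected number of hidden machines of types $i>j$ is at most $2T_j\sum_{i>j}v_i$, which tends to zero. These types may therefore be ignored.

Since $p\ge2$, we have $\theta_1^*\le2\rho_j\le2T^{-\eta}$. By (10), $\gamma_i(\theta^*)\le2^k/(jT)$ for $i<j$. There are at most $T$ hidden machines, so $\sum_{i<j}|\Gamma_i(\theta^*)|\to0$. With (11) and (14), this proves the first half of (15).

For $1\le i<j$, the sign vectors $(\psi_l(U))_{l\le M_i}$ are uniform on $2^{M_i}$ values, and $\Gamma_i(\theta)$ is a multinomial loglikelihood ratio against this uniform law. For every $\theta$, it is at most $n_i$ times the Kullback–Leibler divergence of the empirical law from the uniform law. That quantity is at most Pearson's statistic, whose mean is less than $2^{M_i}$. Hence

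$$\sum_{i<j}\sup_\Theta\Gamma_i=o_P(\lambda_j).$$

It remains to bound $\Gamma_j$ on $\mathcal B_j$. The Euclidean distance between $\mathcal B_j$ and $\mathcal D_j$ is at least $\eta r_j/\sqrt{k+1}$, and $r_j^2H_j\ge r_j^2S_jR_j^{1-2\eta}\to\infty$. By (10), $\sup_{\mathcal B_j}\gamma_j\to0$, so $\sup_{\mathcal B_j}\Gamma_j\le n_j\sup_{\mathcal B_j}\gamma_j=o_P(\lambda_j)$. With (11) and (12), this proves the second half of (15).

**Step 5: Part (b).** Take $k>2/\sigma$. Use type 0 and the types $j\ge j_0$, with $T_j=\lceil e^{\sqrt j}\rceil$. The series $\sum v_jH_j$ converges, so its sum over $j\ge j_0$ is at most $1/2$ for large $j_0$. Given $T$, choose $j$ with $T_j\le T<T_{j+1}$. Step 3 applies.

*Separation of the types.* For a constant $c_1>0$ and all large $i$,

$$r_i=c_1i^{1/4}e^{-\sigma\sqrt i/2}\big(1+O(e^{-\sigma\sqrt i})\big).$$

Thus $r_{i+1}/r_i\to1$ and $r_i-r_{i+1}\ge cr_i/\sqrt i$, whereas $\rho_i=o(r_i/\sqrt i)$ by (13). Let $\mathcal D_i^+$ be the Euclidean $\delta_i$-neighborhood of $\mathcal D_i$. For large $j_0$, these sets are disjoint, and on $\mathcal D_i^+$ we have $\|\theta\|\ge r_{i+1}$ and $\|\theta\|=r_i(1+o(1))$.

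If $\theta\notin\mathcal D_i^+$, then (10), (13) and $H_i\le T_i\le R_i^{1/(1-\sigma)}$ give

$$\gamma_i(\theta)\le|\theta_1|^kH_i^{k/2}\Pr(|\xi|\ge R_i^\eta)\le C|\theta_1|^k$$

uniformly in $i$. Since $Tr_j^k\to0$,

$$\sup_{\|\theta\|\le2r_j}\ \sum_{i:\,\theta\notin\mathcal D_i^+}|\Gamma_i(\theta)|\to0.\tag{16}$$

Together with (11) and (14), this proves the first half of (15).

*Counts of the later types.* We claim that

$$n_i\le v_iT+o_P(\lambda_j)\quad\text{uniformly in }i>j.\tag{17}$$

Since $v_i=O(\sqrt i\,e^{-\sqrt i})$, we have $T\sum_{i>4j}q_i\to0$. Types above $4j$ may thus be ignored. Fix $\alpha\in(0,1)$. With probability tending to one, there are at most $(1+\alpha)vT$ hidden machines. On that event, each $n_i$ with $i>j$ is bounded by a binomial variable with mean at most $(1+\alpha)v_iT$, and $v_iT\le C\lambda_j$. By Bernstein's inequality, this variable exceeds its mean by $\alpha\lambda_j$ with probability at most $e^{-c(\alpha)\lambda_j}$. A union bound over the $3j=O(\lambda_j^2)$ remaining types proves (17).

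*The likelihood on $\mathcal B_j$.* On the part of $\mathcal B_j$ outside all $\mathcal D_i^+$, (11), (12) and (16) give $\Delta_T\le O_P(1)$. Now suppose $\theta\in\mathcal B_j\cap\mathcal D_i^+$. For large $j$ this forces $i>j$, so $u\equiv T/T_i\le1$. Uniformly over such $\theta$ and $i$,

$$K_T(\theta)=(1-8\eta)\lambda_iu^\sigma(1+o(1)).$$

Because $\theta\in\mathcal B_j$, it follows that $\lambda_iu^\sigma\le(1-\eta)^2\lambda_j(1+o(1))$. By (13), (17) and $u\le u^\sigma$,

$$\Gamma_i(\theta)\le n_i\log2\le(1-\eta)(1-6\eta)\lambda_iu^\sigma+o_P(\lambda_j).$$

Combining these bounds with (11), (12) and (16) yields

$$\Delta_T(\theta)\le b\lambda_iu^\sigma+o_P(\lambda_j)\le(1-\eta)^2b\lambda_j+o_P(\lambda_j)$$

uniformly. This is the second half of (15). □
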